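# Lower Bounds for Estimating a Parametric Data Region under Asymmetric Loss

Claude

*Autonomous unpublished manuscript*

In one-class classification, a region is estimated from $n$ samples lying in it, and missing part of the region may cost $r$ times as much as including part of its complement. For uniform data on an interval, Watanabe and Watanabe (2007) corrected the minimum and the maximum and obtained the asymptotic average loss $\log(1+r)/n$ per endpoint. We study how far this loss per parameter can be reduced when the data are uniform on a member of a regular $p$-parameter family of regions. As $n\to\infty$, the local minimax loss multiplied by $n$ is at least
$$\kappa\log(1+r)+(p-\kappa)\min\{1,\log(1+r)\},$$
where $\kappa\in[0,p]$ is an explicit integral over the boundary. Hence no reduction is possible for $r\le e-1$. The bound is attained for polytopes with known facet normals. If $r\to\infty$ after $n\to\infty$, an explicit estimator achieves $(\kappa+o(1))\log r$ in every regular family. We find $\kappa=2$ for balls, $\kappa=d+1$ for ellipsoids in $\mathbb R^d$, and $\kappa=3k/2$ for convex $k$-gons.

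KEYWORDS: data region, non-regular estimation, minimax lower bound, asymmetric loss, Poisson process

## 1. Introduction

A novelty detector trained on normal data accepts the inputs that fall in an estimated region. It can err by rejecting normal inputs or by accepting abnormal ones, and the two errors seldom have the same cost. The smallest region that fits the samples tends to be too small, so one has to decide how much to enlarge it, and where.

Watanabe and Watanabe (2007) treated this problem in one dimension by adding an optimal correction to each extreme value. Suppose that the density has a positive limit $A$ at an endpoint and that underestimation costs $r$ times as much as overestimation. Their Theorem 5 then gives the correction $\log(1+r)/(nA)$. The resulting average loss, in units of $1/A$, is asymptotically $\log(1+r)/n$. They estimated multi-dimensional regions by applying such corrections to several mappings of the data, and left a precise comparison with other methods open.

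Models whose support depends on a parameter have Poisson limit experiments, in which Bayes estimators are efficient (Ibragimov and Has'minskii, 1981; Hirano and Porter, 2003; Chernozhukov and Hong, 2004). For a general multi-parameter model, this theory gives the optimal risk only as the expectation of a functional of a Poisson process. Moore (1984) studied decision-theoretic estimation of convex sets. For polygons with $k$ vertices, Brunel (2013) proved a lower bound of order $k/n$ without a sharp constant. In two-class learning, Amari (1993) found that the logarithmic loss is asymptotically $p/n$ for regular noiseless machines with $p$ parameters, and Haussler et al. (1994) compared the Bayes error with the information gain. We borrow the idea of this comparison, and Lemma 3 below is a one-class counterpart of Amari's law.

In this research, we prove a sharp lower bound that holds for all estimators and all regular families. To our knowledge, no such bound was known. It shows that the constant of Watanabe and Watanabe is the smallest possible loss per parameter when $r\le e-1$. For large $r$, the optimal loss is governed by a new quantity $\kappa$, which can be much smaller than the number of parameters.

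Section 2 describes the limit experiment. Section 3 gives the lower bound and a case of equality. Section 4 treats large cost ratios, and Section 5 computes examples. Sections 6 and 7 contain the discussion and the conclusion. The theorems are proved in the Appendix.

## 2. The Poisson Limit Experiment

Let $\nu$ be a finite measure on the unit sphere $\mathbb S$ of $\mathbb R^p$ whose support spans $\mathbb R^p$. With $x_\pm=\max\{\pm x,0\}$, put
$$m=\int v\,\nu(dv),\qquad a(u)=\int\langle u,v\rangle_-\,\nu(dv),\qquad b(u)=\int\langle u,v\rangle_+\,\nu(dv).$$
Then $b(u)-a(u)=\langle m,u\rangle$, and $\|u\|=a(u)+b(u)$ is a norm.

In the limit experiment with parameter $h\in\mathbb R^p$, we observe a Poisson process $N=\{(v_i,y_i)\}$ with intensity $\nu(dv)dy$ on
$$D^\infty(h)=\{(v,y)\in\mathbb S\times\mathbb R:\ y\le\langle h,v\rangle\}.$$
An estimate of this set pays $r$ times the measure that it misses plus the measure that it wrongly includes. Define
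$$Z=\{u:\langle u,v_i\rangle\ge y_i\text{ for all }i\},\qquad \Lambda(u)=e^{-\langle m,u\rangle}1_Z(u),\qquad V=\int\Lambda(u)\,du.$$
The likelihood is proportional to $\Lambda$. Lemma 1 shows that $0<V<\infty$, so the flat prior has the posterior $\pi(du)=\Lambda(u)du/V$.

Let $f_v$ be the density of $\langle u,v\rangle$ under $\pi$, and let $q_v(y)=\pi\{u:\langle u,v\rangle>y\}$. Minimizing the posterior loss at each point $(v,y)$ leads to
$$R(\nu)=E\int\nu(dv)\int\min\{r\,q_v(y),\,1-q_v(y)\}\,dy,\tag{1}$$
where $E$ is the expectation under $h=0$.

We use two standard results. The Mecke equation states that a Poisson process with $\sigma$-finite intensity $\lambda$ satisfies
$$E\sum_{x\in N}G(x,N)=\int E\,G(x,N\cup\{x\})\,\lambda(dx)$$
for measurable $G\ge0$ (Last and Penrose, 2017, Theorem 4.1). Prékopa's theorem states that marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, $f_v$ and $q_v$ are log-concave.

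## 3. Lower Bound on the Average Loss

Let $\Theta\subset\mathbb R^p$ be open, and let $D_\theta\subset\mathbb R^d$ be regions such that $\{(x,\theta):x\in D_\theta\}$ is a Borel set. We write $\mu$ for Lebesgue (outer) measure. The samples $X_1,\dots,X_n$ are independent and uniform on $D_\theta$. We call the family *regular* if it satisfies the following conditions.

(i) There are $c,C>0$ such that, for all $\theta,\theta'\in\Theta$ and nonempty $\Gamma\subset\Theta$,
$$c\le\mu(D_\theta)\le C,\qquad \mu(D_\theta\triangle D_{\theta'})\ge c|\theta-\theta'|,\qquad \mu\Big(\bigcup_{\tau\in\Gamma}D_\tau\setminus\bigcap_{\tau\in\Gamma}D_\tau\Big)\le C\operatorname{diam}\Gamma.$$

(ii) For each $\theta$ there is a measure $\nu_\theta$ as in Section 2 such that, for every nonempty compact $F\subset\mathbb R^p$,
$$\frac{\mu\big(\bigcup_{u\in F}D_{\theta+\varepsilon u}\big)}{\mu(D_\theta)}=1+\varepsilon\int\max_{u\in F}\langle u,v\rangle\,\nu_\theta(dv)+o(\varepsilon)\qquad(\varepsilon\downarrow0).$$

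Condition (i) makes distances between regions comparable to distances between parameters. Condition (ii) says that the boundary moves linearly in the parameter to first order. Both are verified for the usual families in Section 5.

For $r>0$ and a sequence of possibly randomized estimators $\hat D_n$, we define the scaled average loss and its local worst case by
$$\rho_n(\theta)=n\,E_\theta\frac{r\,\mu(D_\theta\setminus\hat D_n)+\mu(\hat D_n\setminus D_\theta)}{\mu(D_\theta)},\qquad \rho^{\rm loc}(\theta)=\lim_{H\to\infty}\liminf_{n\to\infty}\sup_{|h|\le H}\rho_n\Big(\theta+\frac hn\Big).$$
The set $\hat D_n$ need not belong to the family. The first theorem is a reduction of a standard type.

**Theorem 1.** *In a regular family, every sequence of estimators satisfies $\rho^{\rm loc}(\theta)\ge R(\nu_\theta)$ for all $\theta$, and $\limsup_n\rho_n(\theta)\ge R(\nu_\theta)$ for almost all $\theta$.*

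To bound $R(\nu)$, we define
$$K=\{u:a(u)=0,\ \langle m,u\rangle\le1\},\qquad \sigma(v)=\max_{u\in K}\langle u,v\rangle,\qquad \kappa=\int\sigma\,d\nu.\tag{2}$$
The compact set $K$ consists of the changes of parameter that move no part of the boundary inward and add at most one unit of relative volume. The number $\kappa$ is the volume that these changes sweep out together. We call it the *expansion number*, and write $\kappa(\theta)$ when $\nu=\nu_\theta$.

**Theorem 2.** *For every $\nu$ as in Section 2 and every $r>0$, we have $0\le\kappa\le p$ and*
$$R(\nu)\ge\kappa\log(1+r)+(p-\kappa)\min\{1,\log(1+r)\}.\tag{3}$$
*The following are equivalent: equality holds in (3); $\kappa=p$; the support of $\nu$ has exactly $p$ points.*

**Corollary 1.** *Let $r\le e-1$. In a regular family, every sequence of estimators satisfies*
$$\rho^{\rm loc}(\theta)\ge p\log(1+r)\ \text{ for all }\theta,\qquad \limsup_n\rho_n(\theta)\ge p\log(1+r)\ \text{ for almost all }\theta.$$
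*The first inequality is strict unless $\nu_\theta$ is supported on $p$ points.*

(Proof of Corollary 1). Since $\log(1+r)\le1$, the right side of (3) is $p\log(1+r)$. Apply Theorems 1 and 2. (Q.E.D.)

We next show that the bound is sharp. Fix unit vectors $w_1,\dots,w_p\in\mathbb R^d$ and let
$$D_\theta=\{x:\langle w_j,x\rangle\le\theta_j,\ j=1,\dots,p\}.$$
Let $\Theta$ be a small neighborhood of a parameter at which $D_\theta$ is a bounded polytope with $p$ facets. Denote by $A_j(\theta)$ the area of the $j$-th facet divided by the volume. The estimator of Watanabe and Watanabe is $D_{\hat\theta}$, where
$$\hat\theta_j=M_j+\frac{\log(1+r)}{n\hat A_j},\qquad M_j=\max_i\langle w_j,X_i\rangle.\tag{4}$$
For the density at the endpoint we use $\hat A_j=A_j(M)$ if $M\in\Theta$, and $\hat A_j=1$ otherwise.

**Theorem 3.** *For this family and every $r>0$, the estimator (4) satisfies $\rho_n(\theta+h/n)\to p\log(1+r)$ at every $\theta$, uniformly for bounded $h$.*

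Here $\kappa=p$. Hence the corrected extreme values are locally asymptotically minimax among all estimators, at every cost ratio.

## 4. Estimation under a Large Cost Ratio

In a general family, we enlarge the estimate in every way that the family permits. Let $\hat\mu$ be the infimum of $\mu(D_\tau)$ over the regions that contain all the samples, and put
$$\hat D_n=\bigcup\Big\{D_\tau:\ X_1,\dots,X_n\in D_\tau,\ \ \mu(D_\tau)\le\Big(1+\frac tn\Big)\hat\mu\Big\}.\tag{5}$$
This is the union of the regions in a likelihood-ratio confidence set. For the family of all intervals, it moves the minimum and the maximum outward by $t\hat\mu/n$.

**Theorem 4.** *In a regular family, let $r\ge3$ and use (5) with $t=\log r+(p+1)\log\log r$. For every $\theta$ and $H$,*
$$\limsup_{n\to\infty}\sup_{|h|\le H}\rho_n(\theta+h/n)\le(\kappa(\theta)+o(1))\log r\qquad(r\to\infty),$$
*where the $o(1)$ term does not depend on $H$.*

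**Corollary 2.** *In a regular family, the infimum of $\rho^{\rm loc}(\theta)$ over all estimators is $(\kappa(\theta)+o(1))\log r$ as $r\to\infty$.*

(Proof of Corollary 2). Combine Theorems 1, 2 and 4. (Q.E.D.)

The estimator (4) corrects the parameters and returns a polytope of the same form, whereas (5) may leave the family. To measure the effect of this difference, put
$$\bar\kappa=\inf\{\langle m,u\rangle:\ \langle u,v\rangle\ge\sigma(v)\text{ for }\nu\text{-almost all }v\}\ \ge\kappa.$$

**Theorem 5.** *In a regular family, estimators of the form $\hat D_n=D_{\hat\theta_n}$ with $\hat\theta_n\in\Theta$ satisfy*
$$\rho^{\rm loc}(\theta)\ge(\bar\kappa(\theta)-o(1))\log r\qquad(r\to\infty),$$
*where the $o(1)$ term does not depend on the estimators.*

## 5. Examples

### 5.1 Verification of regularity

Suppose that $D_\theta$ is star-shaped about the origin, with a radial function $\xi(w,\theta)$ lying between two positive constants. Assume that $\xi$ is Lipschitz in $\theta$, uniformly in the direction $w$. Assume also that, for each $\theta$ and almost every $w$, the function $\xi(w,\cdot)$ is continuously differentiable near $\theta$.

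The volume of a union of regions is $d^{-1}\int\sup\xi^d\,dw$, and that of an intersection is $d^{-1}\int\inf\xi^d\,dw$. This gives the first and third parts of (i). By dominated convergence it also gives the expansion in (ii), where $\nu_\theta$ is the image of $|\phi(w)|dw$ under $\phi/|\phi|$ and
$$\phi(w)=\frac{\nabla_\theta\,\xi(w,\theta)^d}{d\,\mu(D_\theta)}.$$

Suppose that at $\theta_0$ no $u\ne0$ makes $\langle u,\phi\rangle$ vanish almost everywhere. If $\theta,\theta'\to\theta_0$ and $(\theta-\theta')/|\theta-\theta'|\to u$, dominated convergence gives
$$\mu(D_\theta\triangle D_{\theta'})/|\theta-\theta'|\to\mu(D_{\theta_0})\|u\|>0.$$
By compactness of the sphere, the second part of (i) holds near $\theta_0$. It also forces the support of $\nu_\theta$ to span $\mathbb R^p$ there.

All the families below are therefore regular on small parameter neighborhoods. For polytopes, note that almost every ray meets the boundary in the relative interior of a facet.

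### 5.2 Values of the expansion number

Let $\mathcal V$ be the $p$-dimensional space of outward normal velocities of the boundary. In these terms, (2) reads
$$\kappa=\int_{\partial D_\theta}\psi^*\,dS,\qquad \psi^*(z)=\sup\Big\{\psi(z):\psi\in\mathcal V,\ \psi\ge0,\ \int\psi\,dS\le1\Big\}.$$
Likewise, $\bar\kappa$ is the least integral of a member of $\mathcal V$ that dominates $\psi^*$. Table 1 lists the values for $d\ge2$, with $\eta_d=1+\frac12+\dots+\frac1d$.

**Table 1.** Numbers of parameters and expansion numbers.

| Family | Parameters | $\kappa$ | $\bar\kappa$ |
|---|---|---|---|
| Polytopes with $p$ known facet normals | $p$ | $p$ | $p$ |
| Balls | $d+1$ | $2$ | $2$ |
| Ellipsoids | $d(d+3)/2$ | $d+1$ | $d+1$ |
| Convex $k$-gons | $2k$ | $3k/2$ | $2k$ |
| Simplices | $d(d+1)$ | $(d+1)\eta_d$ | $d(d+1)$ |

*Known normals.* The velocities are constant on each facet, so each facet contributes $1$.

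*Balls.* The velocities are the affine functions on the sphere. A nonnegative one is at most twice its mean, and this value can be attained at any given point. Thus $\psi^*$ is constant and has integral $2$.

*Ellipsoids.* By affine invariance we may work at the unit ball, where $\mathcal V$ consists of the polynomials of degree at most two on the sphere. Average a nonnegative $\psi$ over the orthogonal maps that fix $z$. This gives a quadratic $g(x)\ge0$ in $x=\langle z,\cdot\rangle\in[-1,1]$ with $g(1)=\psi(z)$. Since $x$ has mean $0$ and variance $1/d$, the mean of $\psi$ equals
$$\frac{g(1)+d\,g(-1/d)}{d+1}.$$
Hence $\psi(z)$ is at most $d+1$ times the mean, with equality for $(1+dx)^2$. Again $\psi^*$ is constant.

*Polygons and simplices.* The velocities are affine on each facet and can be chosen independently on different facets. On a facet of area $S$ with barycentric coordinates $\lambda_1,\dots,\lambda_d$, we get $\psi^*=d\max_i\lambda_i/S$. Writing the $\lambda_i$ as independent exponential variables divided by their sum shows that $\max_i\lambda_i$ has mean $\eta_d/d$. So the facet contributes $\eta_d$ to $\kappa$. An affine function dominating $\psi^*$ is at least $d/S$ at every vertex, so the facet contributes $d$ to $\bar\kappa$.

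In particular, returning a simplex as the estimate of a simplex increases the loss by a factor of at least $d/\eta_d$ in the limit of large $r$.

Finally, consider simplicial polytopes with $k$ freely moving vertices. The facet normals at a vertex span $\mathbb R^d$, so this family is locally regular with $p=dk$. Corollary 1 with $r=1$ gives the minimax lower bound $(dk\log2-o(1))/n$ for the relative volume of the symmetric difference, for fixed $d$ and $k$. The bound of Brunel (2013) shows the dependence on $k$ only for $d=2$.

## 6. Discussion

Families whose $p$ faces move separately, as in (4), are extremal in two opposite senses. For $r\le e-1$, they are the only regular families whose loss can be as small as $p\log(1+r)$. As $r\to\infty$, they are the only ones whose optimal loss grows as fast as $p\log r$.

Some restriction on $r$ is needed in Corollary 1. For the family $[\theta,\theta+1]$, the two gaps between the extreme values and the endpoints have an observable sum $\ell$ with mean $2/(n+1)$. Given $\ell$, each gap is uniform on $[0,\ell]$. Correcting both extremes by $r\ell/(1+r)$ gives $\rho_n\to2r/(1+r)$, which is less than $\log(1+r)$ for $r\ge4$. We do not know how far between $e-1$ and $4$ the corollary extends.

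The results have three further limitations. They concern uniform data, which corresponds to the boundary exponent $\alpha=1$ of Watanabe and Watanabe. When $r$ is fixed and $\kappa<p$, the inequality (3) is strict, and we have not evaluated the optimal constant. The convergence in Corollary 2 is also not uniform over families. For balls and $r\ge e-1$, for instance, (3) contains the additional term $d-1$.

An integral of a supremum of normalized densities, as in (2), also appears in universal coding (Shtarkov, 1987) and as the total sensitivity of Langberg and Schulman (2010). The change of measure in the proof of Theorem 5 follows the idea of Bahadur (1960).

## 7. Conclusion

We derived a lower bound on the asymptotic average loss for estimating a region in a regular parametric family from uniform samples. For $r\le e-1$, neither another estimator nor another family improves on the loss per parameter of the corrected extreme values. As $r\to\infty$, the ratio of the optimal loss per parameter to theirs tends to $\kappa/p$, and the estimator (5) attains this ratio.

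## Appendix

We first prove three lemmas on the limit experiment under $h=0$. The positive constants $c,C$ may change from line to line.

**Lemma 1.** *Almost surely $0<V<\infty$, and $E\int|u|\,\pi(du)<\infty$.*

(Proof). Let $Q$ be a unit lattice cube with center $z$, and put $V_Q=\int_Q\Lambda$. If $Q$ meets $Z$, then $N$ has no point in $\{\langle z,v\rangle+\sqrt p<y\le0\}$. This set has measure at least $a(z)-C$. Hence
$$EV_Q^{1/2}\le Ce^{-\langle m,z\rangle/2-a(z)}=Ce^{-\|z\|/2}.$$
Summing over $Q$ gives $EV^{1/2}<\infty$.

The set $Z$ contains the ball about $0$ of radius $\tau=\min_i|y_i|$, which is exponentially distributed. Thus $V\ge c\min\{1,\tau\}^p$ and $EV^{-1/(2p)}<\infty$. The Cauchy–Schwarz and Jensen inequalities give
$$E\pi(Q)\le E(V_Q/V)^{1/(4p)}\le Ce^{-\|z\|/(4p)},$$
and the last claim follows by summation. (Q.E.D.)

**Lemma 2.** *We have $E\int u\,\pi(du)=0$. For measurable $\chi\ge0$, with the convention $0\cdot\infty=0$,*
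$$E\int\nu(dv)\int_{-\infty}^0\chi(q_v(y))\,dy=E\int\nu(dv)\int_{-\infty}^{\infty}q_v(y)\,\chi(q_v(y))\,dy.\tag{6}$$

(Proof). Write $N-u=\{(v_i,y_i-\langle u,v_i\rangle)\}$. This shift translates $Z$ and $\pi$ by $-u$ and multiplies $V$ by $e^{\langle m,u\rangle}$. For measurable $G\ge0$,
$$E[G(N)\Lambda(u)]=E_u[G(N)1_Z(0)],$$
where $E_u$ refers to $h=u$. Indeed, both sides equal $e^{-b(u)}$ times the expectation of $G$ for the Poisson process on $D^\infty(0)\cap D^\infty(u)$. Therefore
$$E\int G(N-u)\,\pi(du)=\int E_u\frac{G(N-u)1_Z(0)}{V}\,du=\int E\frac{G(N)\Lambda(-u)}{V}\,du=EG(N).$$

By linearity and Lemma 1, we may take $G$ to be a coordinate of the posterior mean. The left side is then zero, which proves the first claim. Next take $G$ to be the double integral on the left of (6). Then $G(N-u)$ is the same integral with upper limit $\langle u,v\rangle$, and averaging over $\pi$ gives (6). (Q.E.D.)

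**Lemma 3.** $\displaystyle E\int\nu(dv)\int-q_v(y)\log q_v(y)\,dy=p.$

(Proof). The convex set $Z$ is locally a polyhedron and has $0$ in its interior. Let $\beta_i$ be the surface integral of $e^{-\langle m,x\rangle}$ over $Z\cap\{\langle x,v_i\rangle=y_i\}$. Up to null sets, $Z$ is the disjoint union of its recession cone and the pyramids with apex $0$ over its facets.

We integrate $(p-\langle m,u\rangle)e^{-\langle m,u\rangle}$ along rays, using
$$\frac{d}{ds}\big(s^pe^{-s\gamma}\big)=(p-s\gamma)s^{p-1}e^{-s\gamma}.$$
The $i$-th pyramid contributes $|y_i|\beta_i$. The recession cone contributes zero, because $V<\infty$ forces $\gamma>0$ on almost all of its rays. Hence
$$p-\int\langle m,u\rangle\,\pi(du)=\sum_i|y_i|\beta_i/V.$$

The left side has expectation $p$ by Lemma 2. Adding a point $(v,y)$ to $N$ changes $V$ into $Vq_v(y)$, and the added point has $\beta=Vf_v(y)$. The Mecke equation and Tonelli's theorem give
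$$p=E\int\nu(dv)\int_{-\infty}^0|y|\frac{f_v(y)}{q_v(y)}\,dy=E\int\nu(dv)\int_{-\infty}^0-\log q_v(y)\,dy.$$
Now apply (6). (Q.E.D.)

**Local notation.** Fix $\theta$ and put $\nu=\nu_\theta$, $D(u)=D_{\theta+u/n}$ and $\mu_n=n\mu/\mu(D_\theta)$. Let
$$a_n(u)=\mu_n(D(0)\setminus D(u)),\qquad b_n(u)=\mu_n(D(u)\setminus D(0)).$$
By (i), $a_n(u)+b_n(u)\ge c|u|$. Subtracting (ii) for $\{w\}$ from (ii) for $F\cup\{w\}$ gives
$$\mu_n\Big(\bigcup_{u\in F}D(u)\setminus D(w)\Big)\to\int\max_{u\in F}\langle u-w,v\rangle_+\,\nu(dv).\tag{7}$$
In particular,
$$\mu_n(D(u)\setminus D(w))\to b(u-w).\tag{8}$$
The left side of (8) is uniformly Lipschitz by (i), so this convergence is locally uniform in $(u,w)$.

Suppose that the center $\theta$ is replaced by $\theta+h_n/n$ with $h_n$ bounded. Then (8) still holds. So does the upper bound in (7), as one sees by taking a convergent subsequence of $h_n$ and slightly enlarging $F$. These are the only uses of (ii) in the proofs of Theorems 3 and 4, so we write those proofs for $h=0$.

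#### Proof of Theorem 1.

Let $\lambda$ be a prior on a finite set $F\subset\mathbb R^p$. For each nonempty proper subset $I$ of $F$, define the cell
$$C_I=\bigcap_{h\in I}D(h)\setminus\bigcup_{h\in F\setminus I}D(h).$$
By (ii) and inclusion–exclusion, $\mu_n(C_I)$ converges to the measure of the corresponding cell of the sets $D^\infty(h)$.

The likelihood on $F$ depends only on the collection $\mathcal O$ of occupied cells. Let $P_{n,h}$ be its law under $\theta+h/n$. Minimizing at each point of $\mathbb R^d$ shows that $\sum_h\lambda_h\rho_n(\theta+h/n)$ is at least
$$\sum_{\mathcal O}\sum_I\mu_n(C_I)\min\Big\{r\sum_{h\in I}\lambda_h'P_{n,h}(\mathcal O),\ \sum_{h\in F\setminus I}\lambda_h'P_{n,h}(\mathcal O)\Big\},$$
where $\lambda'_h=\lambda_h\,\mu(D(0))/\mu(D(h))\to\lambda_h$. The cell counts converge to independent Poisson variables. So this finite sum converges to the Bayes risk $B(\lambda)$ of the limit experiment, and
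$$\liminf_n\sum_h\lambda_h\rho_n(\theta+h/n)\ge B(\lambda).\tag{9}$$

Let $B_k$ be the Bayes risk of the limit experiment for the uniform prior on $Q_k=[-k,k]^p$. If the parameter is $kx$ with $x\in(-1,1)^p$, the posterior is a translate of $\pi(\,\cdot\mid Q_k-kx)$, where $\pi$ is generated under $h=0$. This conditional measure tends to $\pi$ in total variation as $k\to\infty$. The double integral in (1) is unchanged by translating the posterior. Fatou's lemma therefore gives $\liminf_kB_k\ge R(\nu)$.

Divide $Q_k$ into cubes of side $k^{-2}$, and let $\lambda^k$ be uniform on their centers. A Bayes rule for $\lambda^k$ lies between $\{y\le-k\sqrt p\}$ and $\{y\le k\sqrt p\}$, so its loss is $O(k)$ on $Q_k$. Moving $h$ within a small cube changes the loss by $O(k^{-2})$ and changes the law of $N$ by $O(k^{-2})$ in total variation. Thus $B_k\le B(\lambda^k)+O(1/k)$, and
$$\liminf_kB(\lambda^k)\ge R(\nu).\tag{10}$$
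The first claim follows from (9) and (10).

For the second claim, fix $k$ and put $\tilde\rho_n(\theta)=\sum_h\lambda_h^k\rho_n(\theta+h/n)$. The prior $\lambda^k$ does not depend on $\theta$. By (9) and (10), it suffices to show that $\limsup_n\rho_n\ge\liminf_n\tilde\rho_n$ almost everywhere.

If this fails, there are numbers $\gamma,n_0$ and a set $\Gamma$ of finite positive measure on which $\rho_n<\gamma<\tilde\rho_n$ for all $n\ge n_0$. Translation is continuous in $L^1$. So for large $n$, some $\theta\in\Gamma$ has all the finitely many points $\theta+h/n$ in $\Gamma$. Then $\tilde\rho_n(\theta)<\gamma$, a contradiction. (Q.E.D.)

#### Proof of Theorem 2.

Fix $N$ and $v$. For $0<x<1$, let $W(x)$ be the value of $q_v(y)/f_v(y)$ at the point where $q_v(y)=x$. Since $q_v$ is log-concave, $W$ is nondecreasing.

Choose $u\in K$ with $\langle u,v\rangle=\sigma(v)$. For $s\ge0$ we have $Z+su\subset Z$, so $\Lambda(\cdot+su)\ge e^{-s}\Lambda(\cdot)$. Consequently,
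$$q_v(y+s\sigma(v))\ge e^{-s}q_v(y).$$
Differentiating at $s=0$ gives $W\ge\sigma(v)$. Thus $\omega=W-\sigma(v)$ is nonnegative and nondecreasing.

Put $g_r(x)=\min\{r,(1-x)/x\}$, so that $\int_0^1g_r\,dx=\log(1+r)$. The substitution $x=q_v(y)$ yields
$$\int\min\{rq_v,1-q_v\}\,dy=\sigma(v)\log(1+r)+\int_0^1g_r\,\omega\,dx.\tag{11}$$
The same substitution turns Lemma 3 into
$$E\int\nu(dv)\int_0^1(-\log x)\,\omega(x)\,dx=p-\kappa.\tag{12}$$
Hence $\kappa\le p$. Also $\kappa\ge0$, because $0\in K$.

Let $r'=\min\{r,e-1\}$ and $\gamma=\log(1+r')\le1$. The function
$$\Delta(x)=g_{r'}(x)+\gamma\log x$$
has integral zero over $(0,1)$. On $(0,1/(1+r')]$ it increases strictly from $-\infty$. On $[1/(1+r'),1)$ it is positive, because $(1-x)/x>-\log x$. It therefore changes sign exactly once, at some $x_0$, and
$$\int_0^1\Delta\,\omega\,dx=\int_0^1\Delta(x)\{\omega(x)-\omega(x_0)\}\,dx\ge0,$$
with equality only if $\omega$ is constant. These integrals are finite for almost all $(N,v)$, by (12) and $g_{r'}(x)\le-C\log x$. Since $g_r\ge g_{r'}$,
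$$\int_0^1g_r\,\omega\,dx\ge\gamma\int_0^1(-\log x)\,\omega\,dx.$$
Together with (11) and (12), this proves (3).

Suppose that equality holds in (3), or that $\kappa=p$. In either case $W$ is constant for almost all $(N,v)$. For almost every $y<0$, an added point $(v,y)$ gives a facet exactly when $q_v(y)<1$. By the Mecke equation and (6), the expected number of facets of $Z$ is
$$E\int\nu(dv)\int q_v1\{q_v<1\}\,dy=E\int\nu(dv)\int_0^1W\,dx.$$
For constant $W$ we have $\int_0^1W\,dx=\int_0^1(-\log x)W\,dx$, so this expectation is $p$ by Lemma 3. If $Z$ had fewer than $p$ facets, it would be invariant under translation along a line, and $V$ would be infinite. Hence $Z$ has exactly $p$ facets almost surely.

Assume that the support of $\nu$ contains distinct points $z_1,\dots,z_{p+1}$. With positive probability, $N$ has exactly $p+1$ points with $y>-2$, one in each of prescribed small neighborhoods of the $(z_j,-1)$. For each such point $(v_j,y_j)$, the vector $y_jv_j$ lies on its hyperplane and satisfies all the other constraints strictly. So $Z$ has at least $p+1$ facets, a contradiction. As the support spans $\mathbb R^p$, it has exactly $p$ points.

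Conversely, let $\nu=\sum_{j=1}^pA_j\delta_{z_j}$, where the $z_j$ form a basis. Then $\sigma(z_j)=1/A_j$, so $\kappa=p$. By (12), $\omega=0$ almost everywhere, and (11) gives equality in (3). (Q.E.D.)

#### Proof of Theorem 3.

Here $\nu=\sum_jA_j\delta_{e_j}$, where $e_1,\dots,e_p$ is the standard basis. For $s\in[0,\infty)^p$, (8) gives
$$P\{n(\theta_j-M_j)\ge s_j\text{ for all }j\}=\Big(1-\frac{a_n(-s)}n\Big)^n\to e^{-\sum_jA_js_j}.$$
Moreover, $\hat A_j\to A_j$ in probability. Put $\gamma=\log(1+r)$. The variables $nA_j(\hat\theta_j-\theta_j)$ then converge jointly in law to $\gamma-Y_j$, where the $Y_j$ are standard exponential variables.

The scaled loss is at most $Cn|\hat\theta-\theta|$. A slab of depth $s$ at a facet has probability at least $cs$, for $s$ up to the width of the polytope. Hence $n(\theta_j-M_j)$ has uniformly exponential tails. Since $\hat A_j$ is bounded below, the scaled loss is uniformly integrable. By (8), its expectation tends to
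$$\sum_jE\big[r(Y_j-\gamma)_++(\gamma-Y_j)_+\big]=p\{(r+1)e^{-\gamma}+\gamma-1\}=p\gamma.$$
(Q.E.D.)

#### Proof of Theorem 4.

The constants in this proof do not depend on $n$, $r$ or $t\ge1$. Call $u$ *feasible* if $D(u)$ contains all the samples. Let $Q$ be a unit cube and $z\in Q$ a local parameter. By (i), the union of the $D(u)$ over $Q$ misses a part of $D(0)$ of $\mu_n$-measure at least $a_n(z)-C$. So $Q$ contains a feasible point with probability at most $Ce^{-a_n(z)}$.

Define
$$T=\sup\{a_n(u):u\text{ feasible},\ b_n(u)-a_n(u)\le t\}.$$
The points with $b_n-a_n\le t$ and $s+j\le a_n<s+j+1$ satisfy $|u|\le C(s+j+t)$. Covering them by unit cubes and summing over $j\ge0$ gives
$$P(T>s)\le C(s+t)^pe^{-s}\qquad(s\ge0).\tag{13}$$

The estimator is the union of $D(u)$ over a nonempty set $\hat U$ of feasible points. Since $\hat\mu\le\mu(D(0))$, every $u\in\hat U$ satisfies
$$b_n(u)-a_n(u)\le t,\qquad a_n(u)\le T,\qquad |u|\le C(T+t).$$

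We first bound the missed part, which always has $\mu_n$-measure at most $T$. We have $\hat\mu\ge(1-T/n)\mu(D(0))$. If $T\le t-1$ and $n\ge t^2$, it follows that $0\in\hat U$, and nothing is missed. By (13),
$$E\mu_n(D(0)\setminus\hat D_n)\le E[T;\,T>t-1]\le Ct^{p+1}e^{-t}.$$

We next bound the excess, which by (i) always has $\mu_n$-measure at most $C(T+t)$. For $0<\varepsilon<1$, put
$$K_\varepsilon=\{u:a(u)\le2\varepsilon,\ \langle m,u\rangle\le1+\varepsilon\},\qquad\kappa_\varepsilon=\int\max_{u\in K_\varepsilon}\langle u,v\rangle\,\nu(dv).$$
These compact sets decrease to $K$ as $\varepsilon\downarrow0$, so $\kappa_\varepsilon\downarrow\kappa$. For large $n$, (8) shows that $T\le\varepsilon t$ implies $\hat U\subset tK_\varepsilon$. Using (7) on this event and (13) on its complement, we obtain
$$\limsup_n\rho_n(\theta)\le t\kappa_\varepsilon+Ct^{p+1}e^{-\varepsilon t}+Cr\,t^{p+1}e^{-t}.$$
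For the stated $t$, the last two terms stay bounded as $r\to\infty$, and $t/\log r\to1$. Divide by $\log r$, let $r\to\infty$, and then let $\varepsilon\downarrow0$. (Q.E.D.)

#### Proof of Theorem 5.

Take a sequence $u_1=0,u_2,\dots$ that is dense in $K$, and put
$$G_J(u)=b(u)+J\sum_{j\le J}b(u_j-u),\qquad\gamma_J=\min_uG_J(u).$$
We have $G_J(u)\ge\|u\|$, and $\gamma_J$ is nondecreasing. If $\gamma_J$ is bounded, the minimizers have a limit point $u$ with $b(u_j-u)=0$ for all $j$. Then $\langle u,v\rangle\ge\sigma(v)$ almost everywhere, and $\langle m,u\rangle=b(u)\le\lim_J\gamma_J$. Thus in all cases $\lim_J\gamma_J\ge\bar\kappa$.

Fix $J$ and $t>0$. The function
$$G_{J,n}(u)=b_n(u)+J\sum_{j\le J}\mu_n(D(tu_j)\setminus D(u))$$
is at least $c|u|$. By (8) it converges locally uniformly to $tG_J(u/t)$. Hence $\inf_uG_{J,n}(u)\ge t\gamma_J-o(1)$ as $n\to\infty$.

Let $\mathcal E$ be the event that all the samples lie in $\bigcap_{j\le J}D(tu_j)$. Since $a(u_j)=0$, we have $P_\theta(\mathcal E)\to1$. On $\mathcal E$, the likelihood ratio of $\theta$ to $\theta+tu_j/n$ is
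$$\Big(\frac{\mu(D(tu_j))}{\mu(D(0))}\Big)^n\to e^{t\langle m,u_j\rangle}\le e^t.$$
Evaluate $G_{J,n}$ at $u=n(\hat\theta_n-\theta)$ and integrate over $\mathcal E$ under $P_\theta$. Changing the measure in each term of the sum gives
$$t\gamma_J-o(1)\le\rho_n(\theta)+(1+o(1))\frac{Je^t}{r}\sum_{j\le J}\rho_n(\theta+tu_j/n).$$
Therefore
$$\rho^{\rm loc}(\theta)\ge\frac{t\gamma_J}{1+J^2e^t/r}.$$
Choose $t=\log r-\log\log r$ and divide by $\log r$. Let $r\to\infty$, and then let $J\to\infty$. (Q.E.D.)
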